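\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{{\rm(\alph{enumi})}}

\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\cH{\mathcal H}

\begin{document}

\title{A short proof of optimality for a central bank strategy\\
that defends a currency peg}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuman, Schied, Weng, and Xue found the cheapest way for a central bank to
confine an exchange rate to a bounded interval, in a model with constant
volatility, linear price impact, and discounted linear-quadratic costs. Their
theorem characterizes the value function as the unique solution of a singular
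boundary value problem, gives its blow-up rate, and identifies the optimal
feedback. Its proof depends on the theory of Lasry and Lions (1989). We give a
short, self-contained proof of the entire theorem, valid for every bounded and
locally Lipschitz drift. A logarithmic substitution leads to the equation
$L\varphi=\lambda\varphi\log\varphi$ with zero boundary values, which is solved
by a single minimization. The verification uses the explicit bounded functions
$-(1-K\eps)\log(\varphi+\eps)$, which are subsolutions up to an error $K\eps$.
It applies to every solution and therefore also proves uniqueness.
\end{abstract}

\noindent\textbf{Key words.} Currency target zone, state constraint, boundary
blow-up, logarithmic transformation, verification theorem

\noindent\textbf{MSC subject classifications.} 93E20, 34B18, 91G80

\section{Introduction}

A central bank that pegs its currency promises to hold an exchange rate inside
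a given band. It can keep this promise by trading in the currency market, but
it then pays for its trades and builds up a risky position. Neuman, Schied,
Weng, and Xue \cite{NSWX} turned this trade-off into a stochastic control
problem with a state constraint. They proved that the associated
Hamilton--Jacobi--Bellman (HJB) equation has exactly one classical solution
that is infinite at both edges of the band, that this solution blows up
logarithmically, and that it yields the value function and the optimal
strategy.

The purpose of this note is to prove their theorem by elementary means. The
proof in \cite{NSWX} draws on the work of Lasry and Lions \cite{LL} at its two
difficult points:
\begin{enumerate}
\item Existence, uniqueness, and the blow-up rate are quoted from \cite{LL}.
\item To bound the cost of an arbitrary strategy from below, the unbounded
solution must be replaced by bounded functions. These are taken from inside a
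proof in \cite{LL}. They are Sobolev solutions with finite boundary values, and
one needs their convergence as well as an extension of It\^o's formula.
\end{enumerate}

We work instead with an exponential $\varphi$ of the solution, normalized so
that $L\varphi=\lambda\varphi\log\varphi$ for a diffusion generator $L$ and
$\varphi=0$ on the boundary. Such a function is obtained by minimizing an
energy with a bounded potential. The right-hand side of the equation has a
sign, so every solution has nonzero slope at the two endpoints. This gives the
blow-up rate. It also shows, in a few lines, that the bounded function
$-(1-K\eps)\log(\varphi+\eps)$ is a subsolution of the normalized HJB equation
up to the constant $K\eps$, for a suitable $K$. That inequality,
Proposition~\ref{approx prop}, is the main point of the note. It disposes of
(b), and since it holds for every solution, uniqueness needs no argument of its
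own. Along the way, the assumption in \cite{NSWX} that the bounded drift is
Lipschitz and twice continuously differentiable is relaxed to local Lipschitz
continuity.

Let us compare this with earlier approaches. The method of \cite{LL}, of which
Han and Tu \cite{HanTu} give a detailed account, combines singular barriers,
approximating boundary value problems, interior gradient estimates, elliptic
regularity, and a comparison argument. Lise and Touzi \cite{LiseTouzi} recently
developed a non-Markovian counterpart based on quadratic backward stochastic
differential equations, BMO estimates, and changes of measure. It includes a
verification theorem and uniqueness of the optimal control in a weak
formulation. None of this machinery is needed below. On the other hand, those
works cover higher dimensions and subquadratic Hamiltonians, whereas we use
both that the state is one-dimensional and that the cost is quadratic.

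Several of our ingredients are known. The logarithmic (Hopf--Cole)
transformation was used in stochastic control by Fleming \cite{Fleming}, and
for state constraints by Day \cite{Day}, Fuhrman \cite{Fuhrman}, and De Angelis
and Ekstr\"om \cite{DE}. The last paper is the closest to ours in method, and
its verification argument also regularizes the logarithm. It treats a finite
horizon without discounting, for which the transformed equation is linear. With
discounting, a mere shift of $\varphi$ by $\eps$ creates an error of order
$\log\eps$; see Remark~\ref{factor remark}. We absorb this error with a factor
slightly less than one, a convexity device familiar from the uniqueness proof
in \cite{LL}. Our existence argument is a simple one-dimensional instance of
the variational method of Brezis and Oswald \cite{BO}. Finally, the argument
that the feedback strategy is admissible and costs at most the candidate value
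is that of \cite{NSWX}, where it is attributed to the ideas of
\cite[Section VII]{LL}. No result from any of these papers is assumed in our
proofs.

\section{Model setup and main result}

We recall the model of \cite{NSWX}. The target zone is a bounded interval
$D=(\beta_-,\beta_+)$. We are given a drift $b:D\to\mathbb R$ and four positive
constants: the volatility $\sigma$, the permanent and temporary price impact
coefficients $\gamma$ and $\eta$, and a rate $\lambda$. Let $B$ be a standard
Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, equipped with its usual
filtration. If the central bank buys foreign currency at the rate $u$, then the
exchange rate $X=X^{x,u}$ started at $x\in D$ satisfies
\begin{equation}\label{sde}
X(t)=x+\sigma B(t)+\int_0^t\big(b(X(r))+\gamma u(r)\big)\,dr,\qquad t\ge0.
\end{equation}
The set $\mathcal U(x)$ of \emph{admissible} controls consists of the
progressively measurable processes $u$, with almost surely locally
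square-integrable paths, for which \eqref{sde} has a unique strong solution and
this solution almost surely never leaves $D$. The cost of $u\in\mathcal U(x)$ is
\begin{equation}\label{cost}
J(x,u)=\E\bigg[\int_0^\infty e^{-\lambda t}\big(u(t)+\eta u(t)^2\big)\,dt\bigg].
\end{equation}
It is well defined, possibly as $+\infty$, because $u+\eta u^2\ge-1/(4\eta)$.
In \cite{NSWX}, $\lambda$ is the sum of a discount rate and the parameter of an
independent exponential planning horizon. The value function is
$x\mapsto\inf_{u\in\mathcal U(x)}J(x,u)$.

The HJB equation of this problem and its singular boundary condition are
\begin{gather}
\frac{\sigma^2}2V''+bV'-\lambda V-\frac{(\gamma V'+1)^2}{4\eta}=0
\quad\text{in $D$},\label{hjb}\\
V(x)\longrightarrow+\infty\quad\text{as $x\to\partial D$}.\label{bc}
\end{gather}
A solution is called classical if it belongs to $C^2(D)$. With such a solution
we associate the feedback function
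\begin{equation}\label{feedback}
\widehat u(x)=-\frac{\gamma V'(x)+1}{2\eta},\qquad x\in D.
\end{equation}
The following statement contains the main theorem of \cite{NSWX} (Theorem 2.2
in the arXiv version).

\begin{theorem}\label{main thm}
Let $b$ be bounded and locally Lipschitz continuous on $D$.
\begin{enumerate}
\item There is exactly one classical solution $V$ of \eqref{hjb}, \eqref{bc}.
It satisfies
\begin{equation}\label{rate}
\lim_{\eps\downarrow0}\frac{V(\beta_\pm\mp\eps)}{-\log\eps}
=\frac{2\sigma^2\eta}{\gamma^2}.
\end{equation}
\item For every $x\in D$, we have $V(x)=\inf_{u\in\mathcal U(x)}J(x,u)$. The
feedback relation
$$u^*(t)=\widehat u\big(X^{x,u^*}(t)\big)$$
defines an admissible control that attains the infimum. Every other optimal
control agrees with $u^*$ outside a $\mathbb P\otimes dt$-null set.
\end{enumerate}
\end{theorem}

The proof rests on three propositions, in which $b$ is as in the theorem. We put
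$$
\kappa:=\frac{2\sigma^2\eta}{\gamma^2},\qquad \mu:=b-\frac\gamma{2\eta},\qquad
LU:=\frac{\sigma^2}2U''+\mu U',\qquad
\cH U:=LU-\frac{\sigma^2}2(U')^2-\lambda U.
$$
The first proposition removes the singularity.

\begin{proposition}\label{trafo prop}
Let the functions $V$, $W$, and $\varphi>0$ on $D$ be related by
\begin{equation}\label{trafo}
V=\kappa W-\frac1{4\eta\lambda},\qquad W=-\log\varphi.
\end{equation}
Then \eqref{hjb} is equivalent to $\cH W=0$. Moreover, $V$ is a classical
solution of \eqref{hjb}, \eqref{bc} if and only if $\varphi$ extends to a
solution in $C^2(D)\cap C(\overline D)$ of
\begin{equation}\label{dirichlet}
L\varphi=\lambda\varphi\log\varphi\ \text{ and }\ \varphi>0\quad\text{in $D$},
\qquad \varphi(\beta_\pm)=0.
\end{equation}
\end{proposition}

The second one solves the transformed problem.

\begin{proposition}\label{ode prop}
Problem \eqref{dirichlet} has a solution in $C^2(D)\cap C(\overline D)$. Every
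such solution $\varphi$ belongs to $C^1(\overline D)$ and satisfies
$\varphi\le1$ and $\varphi'(\beta_-)>0>\varphi'(\beta_+)$.
\end{proposition}

In particular, the continuous functions $\varphi$ and $\varphi'$ have no common
zero in $\overline D$. Hence there is $K>0$ with
\begin{equation}\label{K}
K\Big(\varphi^2+\frac{\sigma^2}2(\varphi')^2\Big)\ge\lambda
\quad\text{on $\overline D$}.
\end{equation}
The third proposition supplies the bounded functions for the verification.

\begin{proposition}\label{approx prop}
Let $\varphi$ solve \eqref{dirichlet}, let $K$ satisfy \eqref{K}, and let
$0<\eps<1/K$. Then
$$W_\eps:=-(1-K\eps)\log(\varphi+\eps)$$
belongs to $C^2(D)\cap C^1(\overline D)$ and satisfies $\cH W_\eps\ge-K\eps$
in $D$.
\end{proposition}

\begin{remark}\label{factor remark}
The factor $1-K\eps$ cannot be omitted. By \eqref{log identity} below,
$\cH(-\log(\varphi+\eps))$ tends to $\lambda\log\eps$ at $\partial D$. The
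factor adds a positive multiple of $(\varphi')^2/(\varphi+\eps)^2$, which is
large just where this error occurs.
\end{remark}

\section{Proofs}

Apart from calculus, basic integration theory, and It\^o's formula for
$C^2$-functions, we use two textbook facts. First, every bounded sequence in
the Sobolev space $H^1_0(D)$ has a subsequence that converges weakly in
$H^1_0(D)$ and uniformly on $\overline D$. Second, an equation
$dX=f(X)\,dt+\sigma\,dB$ with $X(0)\in D$ and $f$ locally Lipschitz on $D$ has
a unique strong solution up to the supremum of its exit times from the compact
subsets of $D$.

\begin{proof}[Proof of Proposition \ref{trafo prop}]
We expand the square in \eqref{hjb} and use $\gamma^2\kappa/(4\eta)=\sigma^2/2$.
This shows that the left-hand side of \eqref{hjb} equals $\kappa\,\cH W$. Next,
for a positive $\psi\in C^2(D)$ and a constant $p$, the chain rule gives
\begin{equation}\label{log identity}
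\cH(-p\log\psi)=p\bigg(\lambda\log\psi-\frac{L\psi}\psi
+(1-p)\frac{\sigma^2(\psi')^2}{2\psi^2}\bigg).
\end{equation}
With $p=1$ and $\psi=\varphi$, we see that $\cH W=0$ if and only if
$L\varphi=\lambda\varphi\log\varphi$. Finally, $V\to+\infty$ is the same as
$\varphi\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ode prop}]
Let
$$
m(x):=\exp\Big(\frac2{\sigma^2}\int_{\beta_-}^x\mu(y)\,dy\Big),\qquad
g(s):=\begin{cases}-2\lambda\sigma^{-2}s\log s&\text{if $0<s<1$,}\\
0&\text{otherwise.}\end{cases}
$$
The function $m$ is continuous and positive on $\overline D$ and belongs to
$C^1(D)$. The function $g$ is continuous, bounded, and nonnegative. If
$0<\varphi\le1$, the differential equation in \eqref{dirichlet} is equivalent to
\begin{equation}\label{div form}
(m\varphi')'=-m\,g(\varphi).
\end{equation}

We begin with the properties of an arbitrary solution $\varphi$ of
\eqref{dirichlet}. At a maximum point we have
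$\lambda\varphi\log\varphi=L\varphi\le0$, and so $\varphi\le1$ everywhere. By
\eqref{div form}, $m\varphi'$ is Lipschitz continuous and nonincreasing. In
particular, $\varphi\in C^1(\overline D)$. As $\varphi$ is positive in $D$ and
zero at both endpoints, $m\varphi'$ takes both signs. Therefore
$\varphi'(\beta_-)>0>\varphi'(\beta_+)$.

To construct a solution, we let $G(s):=\int_0^sg(r)\,dr$ and minimize
$$
\mathcal E(h):=\int_D\Big(\frac12(h')^2-G(h)\Big)m\,dx
\qquad\text{over $h\in H^1_0(D)$.}
$$
Since $G$ is bounded, the infimum is finite and a minimizing sequence is
bounded in $H^1_0(D)$. A subsequence converges weakly and uniformly to some
$\varphi$. The quadratic part of $\mathcal E$ is weakly lower semicontinuous
and the other part converges, so $\varphi$ is a minimizer. Now fix
$h\in H^1_0(D)$ with $h>0$ in $D$. Since $G\ge0$ and $G(s)/s^2\to\infty$ as
$s\downarrow0$, Fatou's lemma gives $\mathcal E(sh)/s^2\to-\infty$. Thus
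$\mathcal E(\varphi)<0$, and $\varphi\not\equiv0$.

The vanishing of the first variation of $\mathcal E$ at $\varphi$ means that
\eqref{div form} holds in the sense of distributions. Its right-hand side is
continuous, so $m\varphi'\in C^1(D)$ and hence $\varphi\in C^2(D)$. It remains
to check that $0<\varphi\le1$ in $D$. Suppose that $(c,d)$ is a connected
component of $\{\varphi<0\}$ or of $\{\varphi>1\}$. Then
$\varphi(c)=\varphi(d)\in\{0,1\}$, and $m\varphi'$ is constant on $(c,d)$ by
\eqref{div form}. By Rolle's theorem this constant is zero, so that
$\varphi=\varphi(c)$ on $(c,d)$, a contradiction. Hence $0\le\varphi\le1$. If
$\varphi(y)=0$ for some $y\in D$, then $\varphi'(y)=0$. Since $m\varphi'$ is
nonincreasing, $y$ is then a global maximum point, which contradicts
$\varphi\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{approx prop}]
The regularity of $W_\eps$ follows from that of $\varphi$. Let
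$\psi=\varphi+\eps$ and $p=1-K\eps\in(0,1)$. We insert
$L\psi=\lambda\varphi\log\varphi\le\lambda\varphi\log\psi$ into
\eqref{log identity}, and then use $\psi\log\psi\ge-1$ and \eqref{K}:
$$
\cH W_\eps
\ge\frac{p\,\eps}{\psi^2}\Big(\lambda\psi\log\psi+K\frac{\sigma^2}2(\varphi')^2\Big)
\ge\frac{p\,\eps}{\psi^2}\Big(-\lambda+K\frac{\sigma^2}2(\varphi')^2\Big)
\ge-K\eps\,\frac{p\,\varphi^2}{\psi^2}.
$$
The assertion follows because $p\,\varphi^2\le\psi^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm}]
By Propositions \ref{trafo prop} and \ref{ode prop}, problem \eqref{hjb},
\eqref{bc} has a classical solution. Let $V$ be \emph{any} classical solution,
and define $\widehat u$, $W$, and $\varphi$ by \eqref{feedback} and
\eqref{trafo}. Proposition~\ref{ode prop} gives $W\ge0$ and
$\varphi(\beta_\pm\mp\eps)/\eps\to|\varphi'(\beta_\pm)|\in(0,\infty)$. Hence
$V(\beta_\pm\mp\eps)=-\kappa\log\eps+O(1)$, which implies \eqref{rate}. We now
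prove (b) for this $V$. It will follow that every classical solution equals the
value function, and this completes the proof of (a).

Fix $x\in D$. For a control $u$ with state process $X$, put
$a:=\frac\gamma\sigma\big(u+\frac1{2\eta}\big)$. Then
$dX=(\mu(X)+\sigma a)\,dt+\sigma\,dB$ and
\begin{equation}\label{a identities}
u+\eta u^2=\frac\kappa2a^2-\frac1{4\eta},\qquad
a+\sigma W'(X)=\frac\gamma\sigma\big(u-\widehat u(X)\big).
\end{equation}
For $U\in C^2(D)$, and as long as $X$ has not left $D$, It\^o's formula can be
written as
\begin{equation}\label{ito}
\begin{split}
e^{-\lambda T}U(X(T))+\frac12\int_0^Te^{-\lambda t}a^2\,dt
=U(x)&+\int_0^Te^{-\lambda t}
\Big(\cH U(X)+\frac12\big(a+\sigma U'(X)\big)^2\Big)\,dt\\
&+\sigma\int_0^Te^{-\lambda t}U'(X)\,dB,
\end{split}
\end{equation}
where we omit the time argument in the integrands. We apply this identity twice.

First, let $u\in\mathcal U(x)$ be arbitrary and take $U=W_\eps$. Both $W_\eps$
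and $W_\eps'$ are bounded. So the stochastic integral has mean zero, and the
first term on the left tends to zero uniformly as $T\uparrow\infty$. We use
$\cH W_\eps\ge-K\eps$, take expectations, and let $T\uparrow\infty$. By
monotone convergence,
$$
\frac12\E\bigg[\int_0^\infty e^{-\lambda t}a^2\,dt\bigg]
\ge W_\eps(x)-\frac{K\eps}\lambda
+\frac12\E\bigg[\int_0^\infty e^{-\lambda t}\big(a+\sigma W_\eps'(X)\big)^2\,dt\bigg].
$$
As $\eps\downarrow0$, we have $W_\eps\to W$ and $W_\eps'\to W'$ pointwise in
$D$. We apply Fatou's lemma, multiply by $\kappa$, and subtract
$1/(4\eta\lambda)$. In view of \eqref{a identities}, the result is
\begin{equation}\label{lower bound}
J(x,u)\ge V(x)
+\eta\,\E\bigg[\int_0^\infty e^{-\lambda t}\big(u-\widehat u(X)\big)^2\,dt\bigg]
\qquad\text{for all $u\in\mathcal U(x)$.}
\end{equation}

Second, consider the closed-loop equation
\begin{equation}\label{closed loop}
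dX=\big(b(X)+\gamma\widehat u(X)\big)\,dt+\sigma\,dB,\qquad X(0)=x.
\end{equation}
Its drift is locally Lipschitz, and the sets $\{W\le n\}$ are compact and
exhaust $D$. Hence it has a unique strong solution up to the limit of the
stopping times $\tau_n:=\inf\{t\ge0:W(X(t))\ge n\}$, where $n>W(x)$. Let
$u^*:=\widehat u(X)$ and apply \eqref{ito} with $u=u^*$ and $U=W$ at time
$T\wedge\tau_n$. The $dt$-integral on the right vanishes by $\cH W=0$ and
\eqref{a identities}, and the stochastic integral has a bounded integrand. Thus
\begin{equation}\label{upper bound}
W(x)=\E\Big[e^{-\lambda(T\wedge\tau_n)}W(X(T\wedge\tau_n))\Big]
+\frac12\E\bigg[\int_0^{T\wedge\tau_n}e^{-\lambda t}a^2\,dt\bigg].
\end{equation}
Both terms on the right are nonnegative, and the first is at least
$ne^{-\lambda T}\,\mathbb P[\tau_n\le T]$. It follows that
$\tau_n\uparrow\infty$ almost surely, so $X$ is defined for all times and stays
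in $D$. The process $u^*$ is adapted and continuous. Since $b$ is locally
Lipschitz, Gronwall's lemma shows that $X$ is the only solution of \eqref{sde}
with $u=u^*$. Therefore $u^*\in\mathcal U(x)$. Dropping the first term on the
right of \eqref{upper bound} and letting $n,T\uparrow\infty$, we obtain
$J(x,u^*)\le V(x)$ from \eqref{a identities}.

Together with \eqref{lower bound}, this proves
$V(x)=J(x,u^*)=\inf_{u\in\mathcal U(x)}J(x,u)$. Finally, if $u$ is any optimal
control, then \eqref{lower bound} forces $u=\widehat u(X^{x,u})$ outside a
$\mathbb P\otimes dt$-null set. Hence $X^{x,u}$ solves \eqref{closed loop}, and
uniqueness for that equation gives $u=u^*$ outside a
$\mathbb P\otimes dt$-null set.
\end{proof}

\end{document}
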